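\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\fl}{\operatorname{flat}}

\begin{document}

\title{When and How Fast SMOTE-Generated Samples Converge in Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
SMOTE is used on the premise that its synthetic points follow the distribution of the real ones. We determine when this is true and how much data it takes. For every distribution on $\R^d$, we find the exact limit of the total variation distance between the synthetic variable $Z$ and the original variable $X$. The limit is zero if and only if the distribution is a countable mixture of densities on affine subspaces. We then show that convergence needs a superexponential sample. For every log-concave density, at least $(cd)^{d/4}$ observations are necessary, however the neighbor is chosen. This is sharp: for well-conditioned log-concave densities and $d\ge3$, the error with $n$ observations and neighbor rank $k\le cn$ has exact order $\min\{1,\sqrt d\,(k/n)^{2/d}\}$, with constants free of the dimension. Finally, $k(Cd)^d$ observations suffice for every isotropic log-concave density, and the uniform distribution on a cube needs $k(cd)^d$.
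\end{abstract}

\section{Introduction}

When one class in a dataset is rare, a common remedy is to add artificial examples of it. The standard tool is the Synthetic Minority Over-sampling Technique (SMOTE) of Chawla et al.~\cite{Chawla}. It picks an observation, called the seed, and returns a random point $Z$ on the segment from the seed to one of its nearest neighbors. The point is then treated as another draw of the minority variable $X$.

Kamalov, Sulieman and Pedrycz~\cite{KSP} gave a justification of this practice on the real line. They proved that the distance from $Z$ to its seed tends to zero in probability, with no assumption on the support. They recommended the neighbor rank $k=1$ and suggested an extension to higher dimensions. Their simulations, which compare the densities of $Z$ and $X$, point to a stronger question than their theorems answer: can a synthetic point be told apart from a real one? The quantity that decides this is the total variation distance $\TV(Z,X)$ between the two laws, and closeness to the seed does not control it.

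In this paper, we study $\TV(Z,X)$ as a function of the sample size $n$, the rank $k$ and the dimension $d$. We obtain four results.

\begin{enumerate}
\item \textbf{The Exact Limit:} Every distribution on $\R^d$ splits into a flat part, made of densities on affine subspaces, and a remainder. The distance $\TV(Z,X)$ converges to the mass of the remainder (Theorem~\ref{thm:limit}). No assumption is needed.

\item \textbf{A Superexponential Barrier:} For every log-concave density, $\TV(Z,X)\ge0.99$ unless $n\ge(cd)^{d/4}$. This holds for every rank, every metric and every other way of choosing the neighbor. Choosing the seed adaptively as well still requires $n\ge(cd)^{d/8}$ (Theorem~\ref{thm:barrier}).

\item \textbf{The Sharp Rate:} For well-conditioned log-concave densities, such as the standard Gaussian, $\TV(Z,X)$ has order $\min\{1,\sqrt d\,(k/n)^{2/d}\}$, simultaneously in $d\ge3$, $n$ and $k\le cn$ (Theorem~\ref{thm:rate}). Thus the barrier is attained.

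\item \textbf{The Worst Case:} For every isotropic log-concave density and $d\ge3$, we have $\TV(Z,X)\le Cd\,(k/n)^{1/d}$. The resulting sample size $k(Cd)^d$ is needed for the cube, up to the value of $C$ (Theorem~\ref{thm:worst}).
\end{enumerate}

These sample sizes exceed the usual curse of dimensionality. Exponentially many observations make the nearest neighbor close compared with the spread of the data, and yet one fixed test still rejects almost every synthetic point. By contrast, a Gaussian law can be learned in total variation from $O(d^2)$ observations~\cite{Ashtiani}.

Section~\ref{sec:lit} reviews earlier work. Section~\ref{sec:main} contains the theorems and their proofs. Section~\ref{sec:rank} applies them to the choice of $k$, and Section~\ref{sec:conclusion} concludes.

\section{Background}
\label{sec:lit}

Many variants of SMOTE keep the interpolation step and change how the endpoints are selected. Examples are Borderline-SMOTE1~\cite{Han} and ADASYN~\cite{He}. For the original algorithm, Elreedy et al.~\cite{Elreedy} expressed the density of $Z$ as an integral. Sakho et al.~\cite{Sakho} proved that $P(Z\in A)\to P(X\in A)$ for each fixed Borel set $A$, when $X$ has a density with bounded support. Their result and that of~\cite{KSP} are the closest predecessors of Theorem~\ref{thm:limit}. Like these papers, we study the law of $Z$ averaged over the sample. Given the sample, $Z$ lies on finitely many segments, so for $d\ge2$ its conditional law is at distance one from every density.

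The available rates concern Lipschitz losses. The risk bounds of Ahmad et al.~\cite{Ahmad} and of Xia and Klusowski~\cite{Xia} contain a term of order $(k/n)^{1/d}$, up to logarithms. Lyu et al.~\cite{Lyu} obtained a lower bound of that order under a non-cancellation assumption on the loss. We know of no earlier criterion, sharp rate or sample complexity for convergence in total variation.

Some of the underlying phenomena have been observed before. SMOTE can leave a curved data manifold~\cite{Bellinger}, and it reduces variability in high dimension~\cite{Blagus}. In work on generative models, it is known that interpolating independent Gaussian vectors distorts their norm, while the Cauchy law is preserved~\cite{Lesniak}. We turn the Gaussian observation into a general lower bound by means of the slicing and thin-shell theorems of Klartag and Lehec~\cite{KLslicing,KLshell}. The radius function in our proofs is the one behind the distance to a measure~\cite{Chazal}, and our formula for the mean step is a form of the mean shift identity~\cite{Fukunaga}.

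\section{Main Results}
\label{sec:main}

Let $X$ be a random vector in $\R^d$ with law $\mu$, and let $X_1,\dots,X_n$ be independent copies of it. Following~\cite{KSP}, we begin with the version of SMOTE that uses a single rank. The usual version is treated in Section~\ref{sec:general}.

\begin{algorithm}
\caption{SMOTE-$k$}
\begin{algorithmic}[1]
\State \textbf{Input:} points $X_1,\dots,X_n$ and a rank $1\le k\le n-1$
\State Draw a seed $X_i$ uniformly
\State Let $Y$ be the $k$-th closest of the other points, with ties broken at random
\State Draw $\lambda$ uniformly from $(0,1)$
\State \textbf{Return} $Z=X_i+\lambda(Y-X_i)$
\end{algorithmic}
\end{algorithm}

By symmetry we may take the seed to be $X_1$. The error is
\[
\TV(Z,X)=\sup_{A\text{ Borel}}|P(Z\in A)-\mu(A)|.
\]
We write $B(x,r)$ for the closed Euclidean ball, $\omega$ for the uniform probability measure on the unit sphere, and $b_d$ for the volume of the unit ball. The constants $c,C>0$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, may change from line to line. They never depend on $n$, $k$ or $d$. Recall that $b_d^{1/d}\asymp d^{-1/2}$.

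\subsection{The limit for an arbitrary distribution}

For an affine subspace $L\subseteq\R^d$, let $m_L$ be Lebesgue measure on $L$. If $L$ is a point, this is the unit mass. Call a Borel set $A$ \emph{flat} if $A\subseteq L$ and $\mu|_A\ll m_L$ for some $L$. Among countable unions of flat sets, choose one, $F$, of largest measure, and put
\[
\fl(\mu)=\mu(F).
\]
Then $F^c$ contains no flat set of positive measure. Also, $\fl(\mu)=1$ exactly when $\mu$ is a countable mixture of laws that each have a density on an affine subspace.

Segments between points of $F^c$ can run inside $F^c$. For example, $\mu$ may charge both a curve in $\R^4$ and the set swept out by its chords. The next lemma shows that this stops once $F^c$ is cut into suitable pieces. For a finite measure $\nu$, let $M(\nu)$ be the image of $\nu(dx)\,\nu(dy)\,dt$, $0<t<1$, under $(x,y,t)\mapsto(1-t)x+ty$. Call $H$ \emph{chord-free} if $M(\mu|_H)(H)=0$.

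\begin{lemma}
\label{lem:chord}
Every Borel set $A\subseteq F^c$ of positive measure contains a chord-free set of positive measure.
\end{lemma}

\begin{proof}
Let $L$ be an affine subspace of least dimension with $\mu(A\cap L)>0$, and let $\nu$ be $\mu$ conditioned on $A\cap L$. Then $\nu$ vanishes on proper affine subspaces of $L$, and $\nu\not\ll m_L$.

Suppose that $\nu\ll M(\nu)$. The map $M$ preserves the relation $\ll$, so $\nu\ll M^j(\nu)$ for every iterate $M^j$. Now $M^j(\nu)$ is the law of $\sum_{i\le2^j}w_i\xi_i$, where the $\xi_i$ are independent with law $\nu$. The weights $w$ are independent of the $\xi_i$ and come from splitting a unit mass along a binary tree, using $2^j-1$ independent uniform proportions. Each proportion is a ratio of two sums of weights, so the map from proportions to weights is a diffeomorphism onto the open simplex. Hence $w$ has a density on the hyperplane $\sum w_i=1$.

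If $2^j>\dim L$, the $\xi_i$ affinely span $L$ almost surely. Given the $\xi_i$, the map $w\mapsto\sum w_i\xi_i$ is then an affine surjection from that hyperplane onto $L$. Therefore $\nu\ll M^j(\nu)\ll m_L$, a contradiction.

It follows that some $H\subseteq A\cap L$ has $\nu(H)>0$ and $M(\nu)(H)=0$. This set is chord-free.
\end{proof}

\begin{theorem}
\label{thm:limit}
Let $\mu$ be any probability measure on $\R^d$, and let $Z$ be generated by SMOTE-$k$ with $k$ fixed. Then
\[
\lim_{n\to\infty}\TV(Z,X)=1-\fl(\mu).
\]
\end{theorem}

\begin{proof}
The pair $(X_1,Y)$ has a density, at most $n-1$, with respect to $\mu\otimes\mu$. Where the sphere about $x$ through $y$ is $\mu$-null, this density equals $\beta_n\bigl(\mu(B(x,|y-x|))\bigr)$, with
\begin{equation}
\label{eq:beta}
\beta_n(p)=(n-1)\,P\bigl(\mathrm{Binomial}(n-2,p)=k-1\bigr).
\end{equation}
We also use two classical facts that hold for every $\mu$. First, $|Y-X_1|\to0$ in probability~\cite{Cover}. Second, by Stone's lemma~\cite{Stone}, there is a number $\gamma_d$ such that the expected number of the $k$ nearest neighbors of $X_1$ lying in a Borel set $A$ is at most $k\gamma_d\,\mu(A)$. In particular, $P(Y\in A)\le k\gamma_d\,\mu(A)$.

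\subsubsection*{Part 1: The mass outside $F$ is lost}
By Lemma~\ref{lem:chord} and exhaustion, $F^c$ is a countable disjoint union of chord-free sets, up to a null set. Subsets of chord-free sets are chord-free. Given $\varepsilon>0$, we can therefore find finitely many disjoint compact chord-free sets $H_i$ whose union $H$ satisfies $\mu(H)\ge1-\fl(\mu)-\varepsilon$.

Let $\delta$ be smaller than all distances between the $H_i$, and let $H^\delta$ be the closed $\delta$-neighborhood of $H$. Suppose that $Z\in H$ and $|Y-X_1|\le\delta$. Then either one of $X_1,Y$ lies in $H^\delta\setminus H$, or $X_1,Y,Z$ all lie in the same $H_i$. The second event has probability zero, since $H_i$ is chord-free. Thus
\[
\limsup_{n\to\infty}P(Z\in H)\le(1+k\gamma_d)\,\mu(H^\delta\setminus H).
\]
Letting $\delta\to0$ gives $P(Z\in H)\to0$. Hence $\liminf\TV(Z,X)\ge1-\fl(\mu)$.

\subsubsection*{Part 2: The mass in $F$ is recovered}
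Let $\mu_n$ be the law of $Z$, so that $\TV(Z,X)=(\mu-\mu_n)_+(\R^d)$. Since $F$ is a countable disjoint union of flat sets, it suffices to show that $(\mu-\mu_n)_+(A)\to0$ for each flat set $A\subseteq L$. Put $m=\dim L$.

Suppose that $m=0$ and $\mu(A)>0$. Given that $X_1$ is the atom $A$, at least $k$ other observations equal it with probability tending to one. In that case $Z=X_1$, which proves the claim.

Now let $m\ge1$ and $\mu|_A=f\,m_L$. By the Lebesgue--Besicovitch differentiation theorem~\cite[Chapter~2]{Mattila}, $m_L$-almost every $z\in A$ satisfies
\begin{equation}
\label{eq:leb}
\int_{B(z,r)}|f-f(z)|\,dm_L+\mu(B(z,r)\setminus A)=o(r^m)\qquad(r\to0).
\end{equation}
Fix such a $z$ with $f(z)>0$, and put $\eta=(k/n)^{1/m}$. Keeping only the pairs in $A\times A$ and writing $y-x=\eta u$ shows that $\mu_n\ge q_nm_L$, where
\[
q_n(z)=\int_0^1\!\!\int_{L-L}f(z-t\eta u)\,f(z+(1-t)\eta u)\,\frac kn\,\beta_n\bigl(\mu(B(z-t\eta u,\eta|u|))\bigr)\,du\,dt.
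\]
By~\eqref{eq:leb}, both values of $f$ tend to $f(z)$ locally in measure in $(t,u)$, and
\[
\frac nk\,\mu(B(z-t\eta u,\eta|u|))\to f(z)b_m|u|^m.
\]
Moreover, if $a_n\to a>0$, then
\begin{equation}
\label{eq:betalim}
\frac kn\,\beta_n\Bigl(\frac{ka_n}{n}\Bigr)\to\beta(a):=k\,P\bigl(\mathrm{Poisson}(ka)=k-1\bigr),
\end{equation}
and $\int_0^\infty\beta=1$. Fatou's lemma now gives
\[
\liminf_{n\to\infty}q_n(z)\ge f(z)^2\int_{L-L}\beta\bigl(f(z)b_m|u|^m\bigr)\,du=f(z).
\]
By dominated convergence, $\int(f-q_n)_+\,dm_L\to0$, as required.
\end{proof}

Thus SMOTE is consistent in total variation for every density, however irregular. It remains consistent when densities are combined with one-hot columns, zero inflation or linear constraints. For a nonatomic law on a sphere, or for the Cantor law on the line, the limit is one, although $|Z-X_1|\to0$ in probability.

\subsection{A barrier in the sample size}

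We now ask how much data convergence takes. A \emph{segment rule} selects indices $I\ne J$ by any method, possibly using randomness, other data or knowledge of $\mu$. It returns $Z=X_I+\lambda(X_J-X_I)$, where $\lambda$ is uniform on $(0,1)$ and independent of everything else. The rule has a \emph{random seed} if $I$ is independent of the sample.

\begin{lemma}
\label{lem:shell}
Suppose that $X$ has a density bounded by $\Gamma^d$ and that $\Var|X|^2\le\Gamma d$. Then, with $C$ depending only on $\Gamma$,
\begin{equation}
\label{eq:barrier}
\TV(Z,X)\ge1-C\left(\frac{N^{2/d}}{\sqrt d}\right)^{2/5}.
\end{equation}
Here $N=n^2$ for any segment rule, $N=n$ for a rule with a random seed, and $N=n/k$ for SMOTE-$k$.
\end{lemma}

\begin{proof}
Let $r=(2\Gamma)^{-1}(Nb_d)^{-1/d}$, so that every ball of radius $r$ has mass at most $2^{-d}/N$. The selected segment has length at most $r$ with probability at most $2^{-d}$. In the first two cases this is a union bound. In the third it is Markov's inequality for the number of other observations in $B(X_1,r)$.

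Let $v=\sqrt{\Gamma d}$ and consider the shell $A=\{x:\bigl||x|^2-\E|X|^2\bigr|\le a\}$. By Chebyshev's inequality, $\mu(A)\ge1-v^2/a^2$. On a segment longer than $r$, the quantity $|Z|^2$ is a quadratic in $\lambda$ with leading coefficient at least $r^2$. Such a quadratic lies in a given interval of length $2a$ on a set of measure at most $2\sqrt{2a}/r$. Taking $a=v^{4/5}r^{2/5}$, we get
\[
\mu(A)-P(Z\in A)\ge1-4(v/r^2)^{2/5}-2^{-d}.
\]
Finally, $v/r^2\lesssim N^{2/d}/\sqrt d$ and $2^{-d}\lesssim d^{-1/5}$.
\end{proof}

A density is \emph{isotropic} if it has mean zero and identity covariance. Klartag and Lehec proved that every isotropic log-concave density satisfies both hypotheses of Lemma~\ref{lem:shell} with a universal $\Gamma$. The density bound is the slicing theorem~\cite{KLslicing}, and the variance bound is the thin-shell theorem~\cite[Theorem~1.1]{KLshell}.

\begin{theorem}
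\label{thm:barrier}
Let $X$ have any log-concave density on $\R^d$. Then~\eqref{eq:barrier} holds with a universal $C$, with $N=n$ for every segment rule with a random seed and $N=n^2$ for every segment rule. In particular, $\TV(Z,X)\le0.99$ requires $n\ge(cd)^{d/4}$ in the first case and $n\ge(cd)^{d/8}$ in the second.
\end{theorem}

\begin{proof}
An invertible affine map preserves total variation, segment rules and random seeds. Use one to make $X$ isotropic, and apply Lemma~\ref{lem:shell}.
\end{proof}

The shell does not depend on the sample or on the rule. Below the barrier, it holds almost all real points and, on average, almost none of a synthetic batch. Lemma~\ref{lem:shell} also applies without log-concavity when the features are independent and have uniformly bounded densities and fourth moments.

\subsection{The sharp rate}

To match the barrier, we describe the neighbor through the mass of the ball that it determines. Let $\mu$ have a log-concave density $f$. For $p\in(0,1)$, define $\rho(x)=\rho_p(x)$ and the spherical mean $S$ by
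\[
\mu(B(x,\rho(x)))=p,\qquad S(x,r)=\int f(x+r\theta)\,\omega(d\theta).
\]

\begin{lemma}
\label{lem:rep}
Let $U=\mu(B(X_1,|Y-X_1|))$ and $W=\log(\sup f/f)$.
\begin{enumerate}
\item[(a)] $U$ is independent of $X_1$. It satisfies $P(U\le u)\le nu/k$, and $\E U^a\asymp(k/n)^a$ uniformly in $0<a\le2$.
\item[(b)] Given $U=p$ and $X_1=x$, we have $Y=x+\rho(x)\Theta$, where $\Theta$ has density $f(x+\rho(x)\theta)/S(x,\rho(x))$ with respect to $\omega$.
\item[(c)] The function $\rho$ is convex and $1$-Lipschitz. If $f$ is continuous and positive, then $\rho$ is $C^1$ and $\nabla\rho(x)=-\E_x\Theta$, where $\E_x$ denotes expectation under the conditioning in (b).
\item[(d)] $\E e^{aW(X)}\le(1-a)^{-d}$ for $0<a<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $X_1$, the variable $U$ is the $k$-th smallest of $n-1$ independent uniform variables. Markov's inequality for the number of these below $u$ gives $P(U\le u)\le nu/k$. We also have $\E U=k/n$ and $\E U^2\le2(\E U)^2$. The upper bound on $\E U^a$ follows from Jensen's inequality. The lower bound follows from the Paley--Zygmund inequality, which gives $P(U\ge\E U/2)\ge1/8$. Part (b) is integration in polar coordinates.

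The Lipschitz bound follows from $B(x,r)\subseteq B(x',r+|x-x'|)$. A Minkowski average of two balls of mass $p$ is a ball, and it has mass at least $p$ by Pr\'ekopa's inequality~\cite{Prekopa}. This is the convexity of $\rho$. The gradient formula comes from implicit differentiation of $\mu(B(x,\rho(x)))=p$.

For (d), take $f$ upper semicontinuous and move a maximum point to the origin. Convexity gives $W((1-a)x)\le(1-a)W(x)$, so $\int e^{-(1-a)W}\le(1-a)^{-d}\int e^{-W}$.
\end{proof}

Let $Z_p=X_1+\lambda\rho(X_1)\Theta$ be the synthetic point given $U=p$. The law of $Z$ is the average of the laws of $Z_p$. We will repeatedly use the following consequence of (c): if $|u|<1$, then $x\mapsto x+\rho(x)u$ is a bi-Lipschitz bijection of $\R^d$ with Jacobian $1+u\cdot\nabla\rho(x)$.

Call a density $f=e^{-V}$ \emph{$\kappa$-conditioned} if $V$ is $C^2$ and $\alpha I\preceq\nabla^2V\preceq\kappa\alpha I$ for some $\alpha>0$.

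\begin{theorem}
\label{thm:rate}
For each $\kappa\ge1$ there are $c,C>0$ with the following property. Let $X$ have a $\kappa$-conditioned density on $\R^d$, $d\ge3$, and let $Z$ be generated by SMOTE-$k$ with $k\le cn$. Then
\[
c\min\Bigl\{1,\sqrt d\,(k/n)^{2/d}\Bigr\}\le\TV(Z,X)\le C\min\Bigl\{1,\sqrt d\,(k/n)^{2/d}\Bigr\}.
\]
The upper bound holds for all $k<n$.
\end{theorem}

Near the critical sample size, $f$ varies by unboundedly large factors along a typical segment, so a pointwise Taylor expansion of $f$ is not enough. For the upper bound we compare $f$ with its spherical means in $L^1$ instead.

In the rest of this subsection, constants may depend on $\kappa$. Since SMOTE commutes with translations and dilations, we take $\alpha=1$ and put the minimum of $V$ at the origin. Then $|x|^2/2\le W(x)\le\kappa|x|^2/2$ and $f(0)^{1/d}\asymp1$. Fix $p$ and set
\[
\sigma=p^{1/d},\qquad g=\nabla V,\qquad \ell=1+\frac Wd,\qquad h=\frac1{\sqrt d}\Bigl(\frac{p}{b_df}\Bigr)^{1/d}=h(0)e^{W/d}.
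\]
We have $h(0)\asymp\sigma$ and $|x|+|g(x)|\lesssim\sqrt d\,\ell(x)$. Expectations of these functions are taken under $\mu$. For bounded $m$ we have $\ell^m\lesssim e^{W/(4d)}$, so Lemma~\ref{lem:rep}(d) with $a=(j+\frac14)/d$ gives
\begin{equation}
\label{eq:mom}
\E[h^j\ell^m]\lesssim\sigma^j\qquad\text{for }0\le j\le\min\{4,d-\tfrac12\},\quad0\le m\le4.
\end{equation}
Let $G=\{h\ell\le c_0\}$, where $c_0\in(0,1)$ is a sufficiently small constant. By Markov's inequality,
\begin{equation}
\label{eq:bad}
\mu(G^c)\lesssim\sigma^{5/2}.
\end{equation}

\begin{lemma}
\label{lem:local}
Let $x\in G$, $h=h(x)$ and $\ell=\ell(x)$. For all $w\in B(x,5\sqrt d\,h)$,
\[
h(w)\asymp h,\qquad\ell(w)\asymp\ell,\qquad\rho(w)=\sqrt d\,h\,(1+O(h\ell)),\qquad|\nabla\rho(w)|\lesssim h\ell.
\]
Moreover, $Q=|Z_p|^2-|X_1|^2$ satisfies
\begin{equation}
\label{eq:Q}
\E_xQ=h^2\Bigl(\frac d3-x\cdot g(x)\Bigr)+O(dh^3\ell^3),\qquad\E_xQ^2\lesssim dh^2\ell^2+d^2h^4\ell^4.
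\end{equation}
The implied constants do not depend on $c_0$. In particular, we may assume that $\rho(w)<2\sqrt d\,h$ and $|\nabla\rho(w)|\le1/2$.
\end{lemma}

\begin{proof}
On $B(x,7\sqrt d\,h)$ we have $|g|\lesssim\sqrt d\,\ell$, so $W$ varies there by $O(dh\ell)$. This gives the claims on $h(w)$ and $\ell(w)$. It also gives
\[
\mu(B(w,r))=p\Bigl(\frac{r}{\sqrt d\,h}\Bigr)^de^{O(dh\ell)}\qquad\text{for }r\le2\sqrt d\,h,
\]
and the estimate of $\rho(w)$ follows.

Let $\langle\cdot\rangle$ denote the $\mu$-average over $y\in B(w,\rho(w))$. The divergence theorem, applied to $f(y)$ and to $(y-w)f(y)$, yields
\[
\E_w\Theta=-\frac{\rho(w)\,\langle g\rangle}{d-\langle(y-w)\cdot g(y)\rangle}.
\]
The denominator is $d(1+O(h\ell))$, and $\langle g\rangle=g(w)+O(\sqrt d\,h)$. This proves $|\nabla\rho(w)|\lesssim h\ell$ and
\[
\rho(x)\,\E_x\Theta=-h^2g(x)+O(\sqrt d\,h^3\ell^2).
\]
Since $Q=2\lambda\rho\,x\cdot\Theta+\lambda^2\rho^2$, the formula for $\E_xQ$ follows.

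For a unit vector $e$, the function $\xi(\theta)=e\cdot\theta$ has spherical Laplacian $-(d-1)\xi$ and spherical gradient of norm at most one. Integrating by parts on the sphere against the density of $\Theta$, we obtain
\[
(d-1)\,\E_x\xi^2\le1+\rho\max_{B(x,\rho)}|g|\;\E_x|\xi|\le1+Cdh\ell\,(\E_x\xi^2)^{1/2}.
\]
Hence $\E_x\xi^2\lesssim1/d+h^2\ell^2$. Taking $e$ parallel to $x$ gives the bound on $\E_xQ^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Steps 1 and 2 prove the upper bound, and Steps 3 and 4 prove the lower bound.

\subsubsection*{Step 1: Spherical means}
Let $G_1=\bigcup_{z\in G}B(z,2\sqrt d\,h(z))$ and $\Lambda(x)=\sup_{0\le r\le\rho(x)}|S(x,r)-f(x)|$. We claim that
\begin{equation}
\label{eq:Lambda}
\int_{G_1}\Lambda(x)\,dx\lesssim\sqrt d\,\sigma^2.
\end{equation}
By the divergence theorem, $\partial_rS(x,r)$ is $r/d$ times the Lebesgue average of $\Delta f$ over $B(x,r)$. If $x\in G_1$ and $|w-x|\le r\le\rho(x)$, then $r\le C\sqrt d\,h(w)$ by Lemma~\ref{lem:local}. Integrating first in $x$ therefore gives
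\[
\int_{G_1}\Lambda\le\int|\Delta f(w)|\int_0^{C\sqrt d\,h(w)}\frac rd\,dr\,dw\lesssim\E\Bigl[h^2\,\bigl||g|^2-\Delta V\bigr|\Bigr].
\]
For $d\le4$, we have $\bigl||g|^2-\Delta V\bigr|\lesssim\ell^2$, and~\eqref{eq:mom} proves the claim. For $d\ge5$, use the Cauchy--Schwarz inequality, the bound $\E h^4\lesssim\sigma^4$, and the integrated Bochner identity
\[
\E\bigl(|g|^2-\Delta V\bigr)^2=\E\|\nabla^2V\|_{\mathrm{HS}}^2+\E\bigl[g^{\top}(\nabla^2V)g\bigr]\lesssim d.
\]

\subsubsection*{Step 2: The synthetic density}
Fix $\lambda=t\in(0,1)$. Given $z$ and $\theta$, let $x$ solve $z=x+t\rho(x)\theta$, and put
\[
y=z+(1-t)\rho(x)\theta,\qquad y_0=z+(1-t)\rho(z)\theta,\qquad J=1+t\,\theta\cdot\nabla\rho(x).
\]
By a change of variables, the conditional density of $Z_p$ is
\[
q(z)=\int\frac{f(x)}{S(x,\rho(x))}\,\frac{f(y)}{J}\,\omega(d\theta).
\]
Let $z\in G$. The increasing function $r\mapsto r-\rho(z-tr\theta)$ vanishes at $r=\rho(x)$ and is positive at $r=2\sqrt d\,h(z)$. Hence $|x-z|\le2\sqrt d\,h(z)$, so $x\in G_1$ and $J\ge1/2$. We simplify $q$ in three stages and measure each cost in $L^1(G)$.

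First, replace $f(x)/S(x,\rho(x))$ by $1$. Changing variables back to $x$ and integrating in $\theta$ bounds the cost by $\int_{G_1}|f(x)-S(x,\rho(x))|\,dx$. By~\eqref{eq:Lambda}, this is $O(\sqrt d\,\sigma^2)$.

Second, replace $f(y)$ by $f(y_0)$. Lemma~\ref{lem:local} gives $|\rho(x)-\rho(z)|\le C\sqrt d\,(h^2\ell)(z)$, so
\[
|f(y)-f(y_0)|\le\int_{|a|\le C\sqrt d\,(h^2\ell)(z)}|\theta\cdot\nabla f(y_0+a\theta)|\,da.
\]
For fixed $\theta$ and $a$, the map $z\mapsto w=y_0+a\theta$ is injective and has Jacobian at least $1/2$ on $G$. On the range of integration, $(h^2\ell)(w)\asymp(h^2\ell)(z)$. Since $\int|\theta\cdot v|\,\omega(d\theta)\le|v|/\sqrt d$, the cost is $O(\E[h^2\ell|g|])=O(\sqrt d\,\sigma^2)$.

Third, we remove $J$. Convexity of $\rho$ gives $\theta\cdot\nabla\rho(x)\le\theta\cdot\nabla\rho(z)$, and so $1/J\ge2-J\ge1-t\,\theta\cdot\nabla\rho(z)$. With $r=(1-t)\rho(z)$, the divergence theorem then gives
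\[
\int\frac{f(y_0)}J\,\omega(d\theta)\ge S(z,r)-|\nabla\rho(z)|\,\frac r{d\,b_d}\int_{|u|\le1}|\nabla f(z+ru)|\,du.
\]
For each $u$, substitute $w=z+ru$ as above. The integral of the last term over $G$ is $O(\E[h^2\ell|g|]/\sqrt d)=O(\sigma^2)$.

Finally, $S(z,r)\ge f(z)-\Lambda(z)$. Together with~\eqref{eq:bad} and~\eqref{eq:Lambda}, these estimates give $\int(f-q)_+\lesssim\sqrt d\,p^{2/d}$. Averaging over $t$ and over $p=U$ proves the upper bound, by Lemma~\ref{lem:rep}(a).

\subsubsection*{Step 3: A bounded test function}
Integration by parts gives $\E|X|^2\le\E[X\cdot g(X)]=d$. The Brascamp--Lieb inequality~\cite{BL} gives $\Var\phi(X)\le\E|\nabla\phi(X)|^2$, so $\Var|X|^2\le4d$. For $A\ge1$, let
\[
\zeta(x)=\frac{|x|^2-\E|X|^2}{A\sqrt d},\qquad\psi=\arctan\zeta.
\]
Then $\E\zeta^2\le4/A^2$, and $\psi$ does not depend on $p$. By Taylor's formula,
\[
\psi(Z_p)-\psi(X_1)=\frac{Q}{A\sqrt d\,(1+\zeta(X_1)^2)}+O\Bigl(\frac{Q^2}{A^2d}\Bigr).
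\]
We use this when $X_1\in G$, and we use~\eqref{eq:bad} and the boundedness of $\psi$ otherwise. On $G$ we have $h\ell\le1$. Hence~\eqref{eq:mom} and~\eqref{eq:Q} give
\[
\E[h^3\ell^3;G]\lesssim\sigma^{5/2},\qquad\E[Q^2;X_1\in G]\lesssim d\sigma^2+d^2\sigma^4,
\]
where for $d\le4$ we bounded $h^4\ell^4$ by $h^2\ell^2$. Put $D(x)=h(x)^2\bigl(x\cdot g(x)/d-\tfrac13\bigr)$. We obtain
\[
\frac A{\sqrt d}\bigl(\E\psi(X)-\E\psi(Z_p)\bigr)\ge\E\Bigl[\frac D{1+\zeta^2};G\Bigr]-CA\sigma^{5/2}-\frac CA\bigl(\sigma^2+\sqrt d\,\sigma^4\bigr).
\]
Note that $|D|\lesssim h^2\ell^2$. Dropping the restriction to $G$ therefore costs $O(\sigma^{5/2})$. By H\"older's inequality, dropping the denominator costs at most
\[
C\,\E\bigl[\min\{1,\zeta^2\}h^2\ell^2\bigr]\lesssim(\E\zeta^2)^{1/5}\bigl(\E(h\ell)^{5/2}\bigr)^{4/5}\lesssim A^{-2/5}\sigma^2.
\]
Since $h^2f$ is proportional to $e^{-(1-2/d)W}$, integration by parts gives
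\[
\E D=\Bigl(\frac1{1-2/d}-\frac13\Bigr)\E h^2\ge c\sigma^2.
\]
Now average over $p=U$ and write $s=(k/n)^{1/d}$. The range of $\psi$ has length at most $\pi$, so Lemma~\ref{lem:rep}(a) yields
\begin{equation}
\label{eq:lower}
\pi\,\TV(Z,X)\ge\frac{\sqrt d\,s^2}{A}\Bigl(c-CA^{-2/5}-\frac{C\sqrt d\,s^2}{A}-CA\sqrt s\Bigr).
\end{equation}

\subsubsection*{Step 4: Choice of the constants}
Lemma~\ref{lem:shell} applies to $f$. It gives a constant $t_1$ such that $\TV(Z,X)\ge1/2$ whenever $\sqrt d\,s^2\ge t_1$. Suppose that $\sqrt d\,s^2<t_1$. Choose $A$ large and then $s_0\in(0,1)$ small, so that the bracket in~\eqref{eq:lower} is at least $c/2$ for $s\le s_0$. This proves the lower bound for $s\le s_0$. If $s>s_0$, then $d<d_0:=t_1^2/s_0^4$, and so $k/n=s^d>s_0^{d_0}$. The hypothesis $k\le cn$ excludes this case once $c\le s_0^{d_0}$.
\end{proof}

\subsection{The worst log-concave distribution}

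A density with a boundary can need far more data than a Gaussian. The next theorem determines how much more.

\begin{theorem}
\label{thm:worst}
Let $d\ge3$ and let $Z$ be generated by SMOTE-$k$. There is a universal $C$ for which the following hold.
\begin{enumerate}
\item[(a)] If $X$ has an isotropic log-concave density, then $\TV(Z,X)\le Cd\,(k/n)^{1/d}$.
\item[(b)] If $X$ is uniform on a cube, then $\TV(Z,X)\ge1-C\bigl(d\,(k/n)^{1/d}\bigr)^{-1/5}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both parts use the description of the neighbor in Lemma~\ref{lem:rep}.

\subsubsection*{Part (a)}
Changing $\mu$ by $\varepsilon$ in total variation changes the law of $Z$ by at most $n\varepsilon$. After convolving with a small Gaussian and rescaling, we may thus assume that $f$ is smooth and positive.

Fix $U=p$ and $\lambda=t$. Consider two probability densities with respect to $dx\,\omega(d\theta)$, where $\rho=\rho(x)$:
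\[
\Pi=\frac{f(x)f(x+\rho\theta)}{S(x,\rho)},\qquad\Pi'=f(x+t\rho\theta)\,(1+t\,\theta\cdot\nabla\rho).
\]
The point $x+t\rho\theta$ has the synthetic law under $\Pi$ and has law $\mu$ under $\Pi'$. It therefore suffices to bound $\int(\Pi-\Pi')_+$. Define
\[
R(x)=\Bigl(\frac{2p}{b_df(x)}\Bigr)^{1/d},\qquad a_r(\theta)=\frac{f(x+r\theta)}{f(x)},\qquad\tau(x)=\int\sup_{0\le r\le R(x)}|a_r-1|\,d\omega.
\]
Suppose that $\tau(x)\le1/2$. Then $\mu(B(x,R))\ge p$, so $\rho\le R$. Since $\Pi/f(x)=a_\rho/\int a_\rho\,d\omega$, we get $\int|\Pi/f(x)-1|\,d\omega\le2\tau$. Consequently $|\nabla\rho|=|\E_x\Theta|\le2\tau$, and $\int|\Pi'/f(x)-1|\,d\omega\le4\tau$. For all other $x$ we use $\int\Pi\,d\omega=f(x)$. This gives
\[
\int(\Pi-\Pi')_+\le6\,\E\min\{1,\tau(X)\}.
\]
By log-concavity, $\min\{1,a_R\}\le a_r\le e^{R|\theta\cdot\nabla W(x)|}$ for $r\le R$. A coordinate of $\sqrt d\,\theta$ is sub-Gaussian under $\omega$, uniformly in $d$. Hence
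\begin{equation}
\label{eq:tau}
\min\{1,\tau\}\lesssim\frac{R\,|\nabla W|}{\sqrt d}+\int(1-a_R)_+\,d\omega.
\end{equation}

Let $f_*=\max f$ and $\Omega_u=\{W\le u\}$. On the convex set $\Omega_u$ we have
\[
R(x)\le R_u:=\Bigl(\frac{2p}{b_df_*}\Bigr)^{1/d}e^{u/d}\lesssim\sqrt d\,p^{1/d}e^{u/d}.
\]
Here we used $f_*\ge(2\pi e)^{-d/2}$, which holds because the Gaussian maximizes entropy for a given covariance. We claim that each term on the right of~\eqref{eq:tau} has expectation at most
\begin{equation}
\label{eq:per}
\frac{f_*}{\sqrt d}\int_0^\infty e^{-u}R_u\Per(\Omega_u)\,du,
\end{equation}
where $\Per$ denotes surface area. For the first term, this is the coarea formula. For the second, write
\[
\bigl(f(x)-f(x+R\theta)\bigr)_+=f_*\int_0^\infty e^{-u}\,\mathbf 1\{x\in\Omega_u,\ x+R\theta\notin\Omega_u\}\,du.
\]
The points $x$ counted by the indicator have volume at most $R_u$ times the area of the projection of $\Omega_u$ onto $\theta^\perp$. By Cauchy's formula, the mean of that area is at most $\Per(\Omega_u)/\sqrt d$. This proves the claim.

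It remains to bound~\eqref{eq:per}, which is a weighted version of the functional perimeter estimated in~\cite{EGT}. By Lov\'asz and Vempala~\cite[Theorem~5.14]{LV}, an isotropic log-concave density satisfies $f\ge e^{-Cd}f_*$ on $B(0,1/9)$. Convexity of $W$ then gives
\[
\Bigl(1-\frac1{2d}\Bigr)\Omega_u+B\Bigl(0,\frac1{18d}\Bigr)\subseteq\Omega_{u+C}.
\]
By Steiner's formula, $\Per(\Omega_u)\le36\,d\vol(\Omega_{u+C})$. Thus~\eqref{eq:per} is at most a constant times
\[
d\,p^{1/d}f_*\int_0^\infty e^{-(1-1/d)u}\vol(\Omega_u)\,du=\frac{d\,p^{1/d}}{1-1/d}\,\E e^{W(X)/d}\lesssim d\,p^{1/d},
\]
by Lemma~\ref{lem:rep}(d). Averaging over $t$ and $p=U$ proves (a).

\subsubsection*{Part (b)}
Take the cube to be $[0,1]^d$, and write coordinates as superscripts. Condition on $U=p$ and $X_1=x$. Since $\rho\ge(p/b_d)^{1/d}$, we can choose $\delta=cp^{1/d}$ with $\delta\le1/3$ and $2\delta\le\rho/\sqrt d$. The density of $Y^1$ at $y\in[0,1]$, for $|y-x^1|<\rho$, is proportional to
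\[
\Bigl(1-\frac{(y-x^1)^2}{\rho^2}\Bigr)^{(d-3)/2}\;\chi\Bigl(\sqrt{\rho^2-(y-x^1)^2}\Bigr).
\]
Here $\chi(r)$ is the fraction of the sphere of radius $r$ about $(x^2,\dots,x^d)$ that lies in $[0,1]^{d-1}$. By convexity, $\chi$ is nonincreasing. The first factor is at least $1/2$ when $|y-x^1|\le2\delta$.

Suppose that $x^1\le a\le\delta$. The density at any point of $[0,a]$ is then at most twice the density at any point of $[x^1+\delta,x^1+2\delta]$, so it is at most $2/\delta$. Therefore
\begin{equation}
\label{eq:face}
P(X_1^1\le a,\ Y^1\le a\mid U=p)\le2a^2/\delta.
\end{equation}
For $a>\delta$ this bound is trivial.

Put $s=(k/n)^{1/d}$ and $T=(ds)^{1/5}\le d$. We may assume that $T\ge2$. Let $A$ be the set of points with some coordinate at most $T/d$. Then $\mu(A)\ge1-e^{-T}$. On the other hand, suppose that $Z\in A$ and $1/T\le\lambda\le1-1/T$. Then there is a coordinate in which both $X_1$ and $Y$ are at most $T^2/d$. By Lemma~\ref{lem:rep}(a), $U^{1/d}\ge s/2$ except with probability $2^{-d}$. A union bound over the coordinates and~\eqref{eq:face} give
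\[
P(Z\in A)\le\frac2T+2^{-d}+\frac{CT^4}{ds}\lesssim\frac1T.
\]
This proves (b).
\end{proof}

\subsection{General SMOTE}
\label{sec:general}

The algorithm used in practice, SMOTE-$K$, draws the rank uniformly from $\{1,\dots,K\}$. Its law is the average of the laws of SMOTE-$k$ for $k\le K$. It is a segment rule with a random seed, so Theorem~\ref{thm:barrier} covers it already.

\begin{corollary}
Theorems~\ref{thm:rate} and~\ref{thm:worst} hold for SMOTE-$K$, with $K$ in place of $k$. Theorem~\ref{thm:limit} holds for SMOTE-$K$ along every sequence $K=K_n$ with $K_n/n\to0$.
\end{corollary}

\begin{proof}
Theorems~\ref{thm:rate} and~\ref{thm:worst} use the rank only through Lemmas~\ref{lem:shell} and~\ref{lem:rep}(a). Each observation is now selected with probability at most $1/K$. Hence $Y$ lies in a ball of mass $u$ about the seed with probability at most $nu/K$. Also, $\E U=(K+1)/(2n)$ and
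\[
\E U^2=\frac{(K+1)(K+2)}{3n(n+1)}\le2(\E U)^2.
\]
So both lemmas hold with $K$ in place of $k$.

For Theorem~\ref{thm:limit}, Stone's lemma gives $P(Y\in A)\le\gamma_d\,\mu(A)$. Since $K/n\to0$, any fixed set of positive mass contains more than $K$ observations with probability tending to one. This gives $|Y-X_1|\to0$ in probability and handles the atoms. Formula~\eqref{eq:beta} becomes
\[
\beta_n(p)=\frac{n-1}K\,P\bigl(\mathrm{Binomial}(n-2,p)<K\bigr).
\]
By passing to subsequences, we may assume that $K$ is constant or tends to infinity. Then~\eqref{eq:betalim} holds for $a\ne1$, with $K$ in place of $k$, and with limit $P(\mathrm{Poisson}(Ka)<K)$ or $\mathbf 1\{a<1\}$, respectively. Both limits integrate to one, so the rest of the proof is unchanged.
\end{proof}

\section{Optimal rank $k$}
\label{sec:rank}

The recommendation $k=1$ in~\cite{KSP} rests on simulations and on the fact that segments grow longer with $k$. Theorem~\ref{thm:rate} gives the corresponding statement about the laws themselves. Let $e_k$ denote $\TV(Z,X)$ under SMOTE-$k$.

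\begin{corollary}
In the setting of Theorem~\ref{thm:rate}, we have $c\,e_1\le e_k\le Ck^{2/d}e_1$. If also $\sqrt d\,(k/n)^{2/d}\le1$, then $e_k\asymp k^{2/d}e_1$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:rate} with ranks $k$ and $1$, and divide.
\end{proof}

So the first neighbor is optimal up to a constant factor, but its advantage fades as the dimension grows. All ranks $k\le\min\{2^d,cn\}$ have the same error up to constants. For a fixed target error, rank one needs at most $(Cd)^{d/4}$ observations on this class. By Theorem~\ref{thm:barrier}, no other choice of neighbor can improve on this except in the value of $C$.

Some assumption on the distribution is needed for such a recommendation, since with heavy tails the largest neighborhood can be strictly better than the smallest.

\begin{proposition}
Let $X$ be standard Cauchy on $\R$ and let $n\ge3$. Then SMOTE-$K$ has $\TV(Z,X)=0$ for $K=n-1$ and $\TV(Z,X)>0$ for $K=1$.
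\end{proposition}

\begin{proof}
For $K=n-1$ the endpoints are independent. Every convex combination of independent standard Cauchy variables is standard Cauchy.

Now let $K=1$ and let $u\to\infty$ with $n$ fixed. Outside an event of probability $o(1/u)$, at most one observation exceeds $u^{2/3}$ in absolute value. If $X_1$ does not, then $|Z|\le3u^{2/3}$, because $n\ge3$. If it does, then $|Z|\le(1-\lambda)|X_1|+u^{2/3}$. Since $P(|X|>v)\le2/(\pi v)$, it follows that $P(|Z|>u)\le(1+o(1))/(\pi u)$. But $P(|X|>u)\sim2/(\pi u)$, so the two laws differ.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

In the limit, SMOTE reproduces the flat part of a distribution and loses the rest. For isotropic log-concave data and a fixed rank, reaching a fixed accuracy takes between $(cd)^{d/4}$ and $(Cd)^d$ observations. The Gaussian attains the first order and the cube attains the second. The lower bound arises because a long segment cannot stay inside a thin shell, so tuning the rank or the metric does not remove it.

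These results concern the fidelity of the synthetic law. A particular classifier may be insensitive to the discrepancy, and we have not estimated the constants that matter in small dimensions. One question left open is whether the lower bound of Theorem~\ref{thm:rate} holds for every log-concave density. Theorem~\ref{thm:barrier} gives it, for a fixed rank, only in the range where the error is of constant order.

\end{document}
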